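\documentclass[prl,twocolumn,amsfonts,amsmath,floatfix]{revtex4}

\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Filtered Random Matrices without Transforms:
A Short Proof of the Resolvent Equation for Asymptotically Free Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Goetschy-Stone equation, which fixes the limiting singular value density of a random matrix when only fractions $m_1$ of its columns and $m_2$ of its rows are kept. As in the original derivation, the two filters are assumed to be asymptotically free from the matrices on which they act. The proof consists of computing the trace of the inverse of a block triangular matrix in two ways. From free probability it takes only the definition of freeness: no $\mathcal{S}$-transform, $R$-transform or free cumulant appears. The equation is obtained to all orders in the moments and, when the limiting spectrum is bounded, in the whole upper half-plane. Unbounded spectra are also covered if freeness holds for their bounded truncations.
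\end{abstract}

\maketitle

Wavefront shaping has made the transmission matrix $t$ of an opaque sample a measurable object \cite{popoff10}. Its singular values are of special interest, because a diffusive sample is predicted to support eigenchannels with almost perfect transmission \cite{dorokhov84,beenakker97}. A real apparatus, however, reaches only some of the incoming and outgoing channels, so that it records a submatrix of $t$. Goetschy and Stone \cite{goetschy13} showed that, under an assumption of asymptotic freeness, one implicit equation connects the spectrum of the submatrix to that of the full matrix. Their filtered random matrix (FRM) equation has since been applied to microwave transmission, multi-plane light converters and targeted mode transport \cite{applications}.

The derivation in Ref.~\cite{goetschy13} rests on Voiculescu's theorem that the $\mathcal{S}$-transform is multiplicative \cite{voiculescu87}, and the difficulty lies in that theorem. It has been proved with Fock space and Banach algebra techniques \cite{haagerup97}, with non-crossing partitions and cumulants \cite{nica97,speicher22}, and with spherical integrals \cite{collins26}. Since the filters are projectors, one can start instead from the rule of Nica and Speicher \cite{nica96} for the free cumulants of a corner of a matrix, or from its analytic form \cite{belinschi04,curran08}. The most direct proofs of this rule that we know, and the work closest to ours, are due to Shlyakhtenko and Tao \cite{shlyakhtenko22} and to Charlesworth and Jekel \cite{charlesworth25}. They introduce the $R$-transform and rearrange a series for the corner until the definition of freeness applies. To reach the FRM equation, the resulting relation between transforms must still be converted back to resolvents.

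Here we avoid both the transforms and the rearrangement, by never expanding the corner itself. We complete it to a block triangular matrix of the original size, whose inverse is a single geometric series with every term already in the form required by the definition of freeness.

Let $A$ be an $N\times N$ random matrix, and let $\tA=P_2AP_1$ be the submatrix formed by $M_1$ of its columns and $M_2$ of its rows, with $M_i/N\to m_i\in(0,1]$ as $N\to\infty$. The projectors on the retained channels are $\cP_1=P_1P_1^\dagger$ and $\cP_2=P_2^\dagger P_2$. We make the hypothesis used in Ref.~\cite{goetschy13}:
\be
\label{Hyp}
\begin{array}{l}
\cP_2 \textrm{ is asymptotically free from } AA^\dagger,\\[2pt]
\cP_1 \textrm{ is asymptotically free from } A^\dagger\cP_2A.
\end{array}
\ee
With $\langle\dots\rangle$ the ensemble average, the resolvents before and after filtering are
\begin{align}
g_{A^\dagger A}(z)&=\lim_{N\to\infty}\frac{1}{N}
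\left\langle\Tr\,(z-A^\dagger A)^{-1}\right\rangle,
\\
g_{\tA^\dagger\tA}(z)&=\lim_{N\to\infty}\frac{1}{M_1}
\left\langle\Tr\,(z-\tA^\dagger\tA)^{-1}\right\rangle.
\end{align}
The FRM equation reads
\be
\label{FRM}
\cN(z)\,g_{A^\dagger A}\!\left(\cN(z)^2/\cD(z)\right)=\cD(z),
\ee
where
\begin{align}
\cN(z)&=z\,m_1g_{\tA^\dagger\tA}(z)+1-m_1,
\\
\cD(z)&=m_1g_{\tA^\dagger\tA}(z)
\left[z\,m_1g_{\tA^\dagger\tA}(z)+m_2-m_1\right].
\end{align}

In Sec.~I of the Supplementary Material we prove the following statement. \emph{Under the hypothesis (\ref{Hyp}), Eq.~(\ref{FRM}) holds as an identity of formal series in $1/z$, the limits being taken order by order, and it determines all the limiting moments of $\tA^\dagger\tA$. If the limiting eigenvalue distribution of $A^\dagger A$ has bounded support, it also holds at every point $z$ with $\im z>0$.} The support condition is automatic for the transmission and reflection matrices of a passive medium. Section~II removes it, with freeness then required of the truncated matrices.

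The idea is best seen for one filter. Let $X$ be an $N\times N$ Hermitian matrix with limiting resolvent $g=g(w)$. Let $\tX$ be the corner of $X$ selected by a projector $\cP$, asymptotically free from $X$, that keeps a fraction $m$ of the channels. If $z=w-(1-m)/g$, then
\be
\label{Key}
\begin{pmatrix} z-\tX & \ast\\ 0 & m/g\end{pmatrix}
=m\,(1-ab)\,(w-X),
\ee
where $\ast$ is the corresponding block of $-X$, and $a=\cP/m-1$ and $b=(w-X)^{-1}/g-1$ are the relative fluctuations of the filter and of the Green's function. Now invert both sides and take the trace. The left side gives the resolvent of the corner, plus a known term. The right side gives $g/m$, plus alternating products of $a$ and $b$, whose traces vanish by the definition of freeness. Applying the resulting relation once to the columns and once to the rows gives Eq.~(\ref{FRM}).

The device of centering a resolvent so that freeness cancels a geometric series is not ours. It is found in the work of Haagerup \cite{haagerup97} and Lehner \cite{lehner01}, and it also underlies Refs.~\cite{shlyakhtenko22,charlesworth25}. The relation for one filter is likewise known, being the subordination form of the Nica-Speicher rule \cite{belinschi04}. Our contribution is the factorization (\ref{Key}), which we have not met elsewhere, and the short path from it to Eq.~(\ref{FRM}).

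The proof also explains the two auxiliary functions. The quantity $\cN$ is a moment generating function, whose value is conserved by each filter provided that its argument is moved, and $\xi=\cN^2/\cD$ is the argument reached after both moves. The solution can therefore be written in parametric form,
\be
\label{Param}
\cN=\xi\,g_{A^\dagger A}(\xi),
\quad
z=\xi\,\frac{(\cN+m_1-1)(\cN+m_2-1)}{\cN^2}.
\ee
The same map $\xi\mapsto z$ is used in Ref.~\cite{goetschy13} to locate the edges of the spectrum. As a check, take for $A$ a Haar distributed unitary matrix, which satisfies (\ref{Hyp}) \cite{voiculescu91}. Then $g_{A^\dagger A}(\xi)=1/(\xi-1)$, and Eq.~(\ref{FRM}) becomes $\cN(\cN-1)=\cD$. For $m_1=m_2=1/2$ this gives $g_{\tA^\dagger\tA}(z)=1/\sqrt{z(z-1)}$, which is the resolvent of the transmission eigenvalue density $1/[\pi\sqrt{T(1-T)}]$ of a symmetric chaotic cavity \cite{beenakker97}.

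In summary, for asymptotically free filters the FRM equation follows from one matrix identity and one geometric series. That a particular scattering medium satisfies the freeness condition remains a hypothesis, here as in Ref.~\cite{goetschy13}.

\clearpage
\setcounter{equation}{0}
\setcounter{secnumdepth}{1}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Resolvent of a filtered matrix from a triangular factorization}

For square random matrices $Y$ we write
\be
\tau(Y)=\lim_{N\to\infty}\frac{1}{N}\langle\Tr Y\rangle,
\ee
dividing by $N$ whatever the size of $Y$, and we call $Y$ centered if $\tau(Y)=0$. Let $X\ge0$ be an $N\times N$ random matrix and $\cP$ an orthogonal projector of rank $M$, with $M/N\to m\in(0,1]$. By definition, $\cP$ is asymptotically free from $X$ if $\tau$ exists for all polynomials in $X$ and $\cP$, and vanishes on every nonempty product whose factors are alternately centered polynomials in $\cP$ and centered polynomials in $X$.

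We first treat one such pair. Denote by $\tX$ the $M\times M$ corner of $X$ on the range of $\cP$, and put
\be
g(w)=\tau\big[(w-X)^{-1}\big],
\quad
h(z)=\tau\big[(z-\tX)^{-1}\big].
\ee
For the moment these are formal series, $g=1/w+\dots$ and $h=m/z+\dots$, and $\tau$ acts on each coefficient separately. With $g=g(w)$ and $z=w-(1-m)/g$, consider the matrix
\be
\label{DefK}
K=\cP(w-X)+\frac{m-\cP}{g}
=\begin{pmatrix} z-\tX & \ast\\ 0 & m/g\end{pmatrix},
\ee
where the blocks refer to the range and the kernel of $\cP$. The diagonal blocks of $K^{-1}$ are the inverses of those of $K$, so that
\be
\label{Trace1}
\tau(K^{-1})=h(z)+(1-m)\,\frac{g}{m}.
\ee

To compute this trace a second time, write $\cP=m(1+a)$ and $(w-X)^{-1}=g(1+b)$. Then $a$ is centered, and $b=O(1/w)$ is a series whose coefficients are centered polynomials in $X$. The first expression in Eq.~(\ref{DefK}) gives
\be
K\,(w-X)^{-1}=\cP+(m-\cP)(1+b)=m(1-ab).
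\ee
This is Eq.~(\ref{Key}), and it implies
\begin{align}
K^{-1}&=\frac{g}{m}\,(1+b)(1-ab)^{-1}
\nonumber\\
&=\frac{g}{m}\,(1+b+ab+bab+abab+\cdots).
\label{Series}
\end{align}
Only finitely many terms contribute at each order in $1/w$, and all terms but the first are alternating products of centered factors. Hence $\tau(K^{-1})=g/m$, and comparison with Eq.~(\ref{Trace1}) shows that $h(z)=g$. Since $z=mw+O(1)$, we may take $z$ as the independent variable, and the result is
\be
\label{OneFilter}
h(z)=g(w),
\qquad
w=z+\frac{1-m}{h(z)}.
\ee

We now combine two filters. The function
\be
u_Y(z)=1+\tau\big[Y(z-Y)^{-1}\big]
\ee
depends only on the nonzero eigenvalues of $Y$, so that $u_{B^\dagger B}=u_{BB^\dagger}$ for any rectangular $B$. Moreover $u_X(w)=wg(w)$ and $u_{\tX}(z)=zh(z)+1-m$. Multiplying the second relation in Eq.~(\ref{OneFilter}) by $h(z)$, we find that these two quantities have a common value $u$:
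\be
\label{Conserved}
u_{\tX}(z)=u_X(w)=u,
\qquad
\frac{w}{z}=\frac{u}{u+m-1}.
\ee
By the hypothesis (\ref{Hyp}), this applies to $X=A^\dagger\cP_2A$, with corner $\tA^\dagger\tA$, and to $X=AA^\dagger$, with corner $P_2AA^\dagger P_2^\dagger$. Therefore
\begin{align}
\cN(z)&=u_{\tA^\dagger\tA}(z)=u_{A^\dagger\cP_2A}(w)
=u_{P_2AA^\dagger P_2^\dagger}(w)
\nonumber\\
&=u_{AA^\dagger}(\xi)=\xi\,g_{A^\dagger A}(\xi),
\label{Chain}
\end{align}
where the two changes of argument, $z\to w\to\xi$, give
\be
\label{Xi}
\xi=z\,\frac{\cN}{\cN+m_1-1}\,\frac{\cN}{\cN+m_2-1}
=\frac{\cN^2}{\cD}.
\ee
Multiplying Eq.~(\ref{Chain}) by $\cD/\cN$, we obtain the FRM equation (\ref{FRM}).

It remains to pass from series to functions when the limiting spectrum is bounded, that is, when $\tau(X^k)\le L^k$ for some $L$ and all $k$. The min-max principle gives $\Tr\tX^k\le\Tr X^k$, so the corner obeys the same bound. By the method of moments, the mean eigenvalue distributions of $X$ and $\tX$ converge to measures on $[0,L]$. Thus $g$ and $h$ exist as analytic functions outside $[0,L]$, and near infinity they are the sums of the series used above. For $\im z>0$ we have $\im h(z)<0$, and therefore $\im w\ge\im z$ in Eq.~(\ref{OneFilter}). The two sides of $h(z)=g(w)$ are then analytic in the upper half-plane and agree for large $|z|$, so they agree throughout it.

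A bound for $A^\dagger A$ holds also for $AA^\dagger$, for its corner, and hence for $A^\dagger\cP_2A$, so this argument covers both filters. The quantities by which we divided, $u=wg(w)$ and $u+m-1=zh(z)$, do not vanish in the upper half-plane. Equations (\ref{Conserved})--(\ref{Xi}), and with them Eq.~(\ref{FRM}), therefore hold for all $\im z>0$.

Two properties of the solution follow at once:
\begin{itemize}
\item
Equation (\ref{FRM}) has only one series solution of the form $1/z+O(1/z^2)$, and so determines all the moments. Indeed, for any such solution $\xi=\cN^2/\cD$ satisfies Eq.~(\ref{Param}). That equation expresses $z=m_1m_2\,\xi+O(1)$ as an invertible series in $\xi$, which fixes $\xi(z)$ and then $\cN(z)$. This completes the proof of the statement in the main text.
\item
Let $\mu_k$ and $\tilde\mu_k$ be the limiting moments of $A^\dagger A$ and $\tA^\dagger\tA$. Equation (\ref{Chain}) says that $m_1\sum_{k\ge1}\tilde\mu_kz^{-k}=\sum_{k\ge1}\mu_k\xi^{-k}$. Inserting $z(\xi)$ and comparing the first two orders gives $\tilde\mu_1=m_2\mu_1$ and
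\[
\tilde\mu_2-\tilde\mu_1^2
=m_1m_2\big[m_2(\mu_2-\mu_1^2)+(1-m_2)\mu_1^2\big],
\]
as found in Ref.~\cite{goetschy13}.
\end{itemize}

\section{Filtering a matrix with an unbounded spectrum}

Although passive scattering media do not require it, the equation extends to spectra with no upper bound, and even with no finite moments. We use truncation, as Bercovici and Voiculescu did for free convolutions \cite{bercovici93}. Suppose that the mean eigenvalue distribution of $A^\dagger A$ converges weakly to a probability measure. For each of the two pairs $(X,\cP)$ in (\ref{Hyp}), let freeness now mean that $\cP$ is asymptotically free from $X_L=\min(X,L)$ for every $L>0$. We show that Eq.~(\ref{FRM}) then holds for $\im z>0$.

Consider one pair, for which $X$ has the limiting distribution $\nu$, and let $r$ be the number of eigenvalues of $X$ above $L$. Then
\be
\limsup_{N\to\infty}\,\langle r\rangle/N
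\le\epsilon_L\equiv\nu([L,\infty)),
\ee
and $\epsilon_L\to0$ as $L\to\infty$. The difference $(z-X)^{-1}-(z-X_L)^{-1}$ has rank at most $r$ and norm at most $2/\im z$, and the same is true for the two corners. Truncation therefore changes the normalized mean traces by at most $2\epsilon_L/\im z$ as $N\to\infty$. The functions $g_L$ and $h_L$ associated with $X_L$ exist by Sec.~I. It follows that $h$ exists, and that $g_L\to g$ and $h_L\to h$ uniformly on each half-plane $\im z\ge\eta>0$.

By the min-max principle, $\tX$ has at most $r$ eigenvalues above $L$, so no mass escapes to infinity. Its mean eigenvalue distribution thus converges weakly to a probability measure, and $\im h(z)<0$. We can now let $L\to\infty$ in
\be
h_L(z)=g_L\big(z+(1-m)/h_L(z)\big),
\ee
where the argument of $g_L$ has imaginary part at least $\im z$, to obtain Eq.~(\ref{OneFilter}).

We apply this first to $X=AA^\dagger$. That provides the limiting distribution of its corner, and hence of $A^\dagger\cP_2A$, to which we apply it next. Equations (\ref{Conserved})--(\ref{Xi}) are unchanged.

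\section{Form of the freeness hypothesis}

The hypothesis (\ref{Hyp}) is the one that the calculation of Ref.~\cite{goetschy13} uses, since it factorizes the $\mathcal{S}$-transforms of the products $AA^\dagger\cdot\cP_2$ and $A^\dagger\cP_2A\cdot\cP_1$. In the wording of that reference the first condition is attached to $A^\dagger A$. The output filter, however, must be compared with $AA^\dagger$. For example, let $A=\cP_2U$, with $U$ a Haar distributed unitary matrix, fixed projectors, and $m_2<1$. Then $A^\dagger A=A^\dagger\cP_2A$ is asymptotically free from both projectors \cite{voiculescu91}, yet $\tilde\mu_1=m_2$, while Eq.~(\ref{FRM}) would give $m_2^2$.

Finally, we have normalized $g_{\tA^\dagger\tA}$ by $M_1$, so that it describes a probability distribution. This is the normalization with which Eq.~(\ref{FRM}) is derived in the supplement of Ref.~\cite{goetschy13}.

\end{document}
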